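\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{A Short Proof of the Risk Bound on MDL Estimators for Simple ReLU
Networks Using Two Bits per Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To clarify why the risk of a minimum description length (MDL) estimator for
a two-layer ReLU network need not grow with its width, we give a short proof
of the risk bound of Takeishi and Takeuchi (2024). Their proof rests on an
approximate spectral decomposition of the Fisher information matrix and on
the dual basis of its approximate eigenvectors. We need neither. For input
dimension $d$ and $D=d(d+3)/2$, we bound a single eigenvalue, the $(D+1)$-th,
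by a one-dimensional Gaussian integral and a dimension count. Then, we spend
two bits on each of the $D$ leading directions. As a result, we obtain a risk
bound which implies theirs, with its constants, for every $d$ and every
sample size $n$. Note that our bound has no factor $\log n$ and does not
require their near-orthonormality assumption on the hidden weights.
\end{abstract}

\begin{IEEEkeywords}
MDL Estimator, Fixed-Length Code, ReLU Network, Fisher Information Matrix.
\end{IEEEkeywords}

\section{Introduction}
Neural networks often have more parameters than training examples, and then a
guarantee which counts parameters says nothing. The minimum description
length (MDL) principle offers a way out. By the theory of Barron and Cover
\cite{BC91}, what matters for the risk is the number of bits needed to
describe a good approximation of the true distribution.

In this paper, we treat the setting of Takeishi and Takeuchi \cite{TT24}. A
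network has $d$ Gaussian inputs and $m$ hidden ReLU units, and its output
weights are learned from $n$ examples. Their main result
\cite[Theorem~4]{TT24} states that one can design an MDL estimator whose risk
is at most $O(d^2\log n/n)$ plus a small multiple of the trace of the Fisher
information matrix (FIM), however large $m$ is.

Their proof starts from the approximate spectral decomposition of the FIM in
\cite{TIT23}, which is derived from a closed formula for the entries
\cite{Tian}, the power series of the arcsine, and the Schur product theorem.
They rewrite it in terms of $D=d(d+3)/2$ nearly orthonormal vectors and pass
to the dual basis. Then, they control the effect of this change of
coordinates on the parameter space and on the remainder matrix, and quantize
with precision of order $1/\sqrt n$.

Our starting point is that the trace term of their bound does not decrease
with $n$, and that it is large enough to absorb the error of a quantizer with
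only four levels. When all $D$ leading eigendirections have the same
quantizer, the error depends on their eigenvalues only through the sum, which
is at most the trace. Hence we do not have to identify any leading eigenvalue
or eigenvector. It remains to bound the $(D+1)$-th eigenvalue, and for this
it suffices to approximate the ReLU by one quadratic polynomial. In this way
we obtain a stronger bound (Theorem~\ref{thm_main}), and the theorem of
\cite{TT24} (Theorem~\ref{thm_TT}) follows by comparing the right-hand sides.

We first state the case of Barron and Cover's inequality which we use
(Section~\ref{sec_mdl}). Next, we construct a code for linear regression
(Section~\ref{sec_lin}), and then apply it to the networks
(Section~\ref{sec_relu}). Apart from textbook facts, everything we use is
proved here.

\subsection{Related Works}
The closest work is \cite{TT24}. From it we take the plan of putting a
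product grid on the leading eigendirections and applying the inequality of
Barron and Cover, whose R\'enyi divergence form is found in
\cite{Li1999,Grunwald}. The dimension $D$ and the proportion
$(3+\pi)/(2\pi)\approx0.977$, which is $1-\beta_0$ in our notation, were found
by Takeishi, Iida, and Takeuchi \cite{TIT23}. More recently, Ho et al.\
\cite{HTT25} and Takeuchi et al.\ \cite{TTM25} identified the functions which
correspond to the approximate eigenvectors in the infinite-width limit. Both
works build on the expansion of \cite{TIT23}.

Our tools are classical. Bounding an eigenvalue by the error of a finite-rank
approximation goes back to Weyl \cite{Weyl}. Our quadratic polynomial is the
beginning of the Hermite expansion of the ReLU, which was used for neural
network kernels by Daniely, Frostig, and Singer \cite{DFS16}. Our
contribution is the observation that this one eigenvalue bound and a
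quantizer of fixed precision can replace the spectral analysis.

\section{MDL Estimator with a Fixed-Length Code}
\label{sec_mdl}
In this section, we fix the definitions, which agree with those in
\cite{TT24}. Logarithms are natural. Let $\{p_v(y|x):v\in V\}$ be a family of
positive conditional densities. The data $(x^n,y^n)$ are $n$ independent
pairs drawn from $p^*(y|x)p(x)$, where $p^*$ is also positive. A two-stage
code consists of a countable set $\ddot V\subset V$ and a function $L$ with
$\sum_{v\in\ddot V}e^{-L(v)}\le1$, both chosen before seeing the data. Given
$\alpha>1$, its MDL estimator is
\[
\ddot v=\arg\min_{v\in\ddot V}\bigl(-\log p_v(y^n|x^n)+\alpha L(v)\bigr),
\qquad \ddot p=p_{\ddot v}.
\]
We use only \emph{fixed-length codes}, for which $\ddot V$ is finite and
$L\equiv\log|\ddot V|$. Then $\ddot v$ maximizes the likelihood over
$\ddot V$. Ties are broken in a fixed order.

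\subsection{Barron and Cover's Inequality}
With expectations taken under $p^*(y|x)p(x)$, the R\'enyi and
Kullback--Leibler divergences are
\[
d_\lambda(p^*,p_v)=-\frac1{1-\lambda}
\log\E\Bigl(\frac{p_v(y|x)}{p^*(y|x)}\Bigr)^{1-\lambda},
\qquad
D_{KL}(p^*\|p_v)=\E\log\frac{p^*(y|x)}{p_v(y|x)}.
\]
The risk is $\E[d_\lambda(p^*,\ddot p)]$, the average over the data.
Throughout the paper, $n\ge1$, $\alpha>1$, and $\lambda\in(0,1-\alpha^{-1}]$
are arbitrary.

\begin{theorem}[Barron and Cover 1991, Li 1999, Gr\"unwald 2007]
\label{thm_BC}
The MDL estimator of a fixed-length code satisfies, for every
$\bar v\in\ddot V$,
\[
\E[d_\lambda(p^*,\ddot p)]\le
\frac{\alpha\log|\ddot V|}{n}+D_{KL}(p^*\|p_{\bar v}).
\]
\end{theorem}

The Appendix contains the standard argument, which takes a few lines in this
case.

\section{Linear Regression Model}
\label{sec_lin}
Let $X=X(x)\in\mathbb R^{1\times m}$ be a feature vector with
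$\E\norm X^2<\infty$, and consider
\[
p_v(y|x)=N(y|Xv^T,\sigma^2),\qquad
V=\{v\in\mathbb R^{1\times m}:\norm v\le1\},
\]
where $N(y|\mu,\sigma^2)$ is the Gaussian density. Except in
Section~\ref{sec_mis}, we assume that $p^*=p_{v^*}$ for some $v^*\in V$.

The FIM is $J/\sigma^2$ with $J=\E[X^TX]$. Let $\mu_1\ge\dots\ge\mu_m\ge0$ be
the eigenvalues of $J$, let $e_1,\dots,e_m$ be corresponding orthonormal
eigenvectors, and put $\mu_i=0$ for $i>m$. Define the seminorm
$\norm\cdot_J$ by $\norm v_J^2=vJv^T=\E(Xv^T)^2$. The formula for the
divergence between Gaussians of equal variance gives
\begin{equation}\label{eq_KL}
D_{KL}(p^*\|p_v)=\frac{\norm{v-v^*}_J^2}{2\sigma^2}.
\end{equation}

\subsection{Risk Bound for a Product Grid}
The next theorem allows any number of quantization levels in each direction.

\begin{theorem}\label{thm_lin}
Let $k\le m$ and $q_1,\dots,q_k$ be positive integers. There is a
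fixed-length code, depending only on these integers and $J$, such that for
every $v^*\in V$,
\begin{equation}\label{eq_lin}
\E[d_\lambda(p^*,\ddot p)]\le\frac\alpha n\sum_{i\le k}\log q_i
+\frac1{2\sigma^2}\Bigl(\sum_{i\le k}\frac{\mu_i}{q_i^2}+\mu_{k+1}\Bigr).
\end{equation}
\end{theorem}

{\it Remark}: For linear regression, \cite{TT24} takes
$q_i=\lceil\sqrt{n\mu_i/(\alpha\sigma^2)}\,\rceil$, so that each leading
eigenvalue enters the code length. We will take $q_i=4$.

\subsection{Design of the Code}
Divide $[-1,1]$ into $q_i$ intervals of equal length, and let $Q_i$ be the
set of their midpoints. For each grid point $g=\sum_{i\le k}g_ie_i$ with
$g_i\in Q_i$, choose a point $\bar g\in V$ nearest to $g$ in $\norm\cdot_J$.
Let $\ddot V$ be the set of these points. Then $\ddot V\subset V$ and
$|\ddot V|\le\prod_iq_i$. Since $V$ is convex, the minimality of $\bar g$
gives $(g-\bar g)J(v-\bar g)^T\le0$ for all $v\in V$, and hence
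\begin{equation}\label{eq_proj}
\norm{v-\bar g}_J\le\norm{v-g}_J .
\end{equation}

\subsection{Proof of Theorem \ref{thm_lin}}
Write $v^*=\sum_i\theta_ie_i$, so that $\sum_i\theta_i^2\le1$. For $i\le k$,
choose $g_i\in Q_i$ with $|\theta_i-g_i|\le1/q_i$. By \eqref{eq_proj},
\[
\norm{v^*-\bar g}_J^2
\le\sum_{i\le k}\mu_i(\theta_i-g_i)^2+\sum_{i>k}\mu_i\theta_i^2
\le\sum_{i\le k}\frac{\mu_i}{q_i^2}+\mu_{k+1}.
\]
Now \eqref{eq_KL} and Theorem~\ref{thm_BC} with $\bar v=\bar g$ yield
\eqref{eq_lin}.

\section{Simple ReLU Networks}
\label{sec_relu}
We turn to the networks. Let $x\in\mathbb R^{1\times d}$ be standard
Gaussian, and let $W\in\mathbb R^{d\times m}$ be a fixed matrix with non-zero
columns $W^{(1)},\dots,W^{(m)}$. The model is that of Section~\ref{sec_lin}
with the features
\[
X_j=\varphi(xW^{(j)}),\qquad \varphi(z)=\max\{z,0\}=\frac{z+|z|}2 .
\]
Thus $X_j=\norm{W^{(j)}}\varphi(z_j)$, where
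$z_j=xW^{(j)}/\norm{W^{(j)}}$ follows $N(0,1)$. In particular,
\begin{equation}\label{eq_trace}
\tr(J)=\E\norm X^2=\frac12\sum_{j=1}^m\norm{W^{(j)}}^2 .
\end{equation}
We use the constants
\[
D=\frac{d(d+3)}2,\qquad
\beta_0=\frac12-\frac3{2\pi}=0.0225\ldots>\frac1{48}.
\]

\subsection{One Eigenvalue of the Fisher Information Matrix}
The following lemma is all that we need to know about the individual
eigenvalues.

\begin{lemma}\label{lem_eig}
We have $\mu_{D+1}\le\beta_0\,\tr(J)$.
\end{lemma}

{\it Proof:} We may assume $m>D$. Let $h(z)=z/2+(1+z^2)/\sqrt{8\pi}$. For
$z\sim N(0,1)$, we have $\E[|z|(1+z^2)]=3\sqrt{2/\pi}$ and $\E(1+z^2)^2=6$.
Therefore
\begin{equation}\label{eq_int}
\E\bigl(\varphi(z)-h(z)\bigr)^2
=\frac14\,\E\Bigl(|z|-\frac{1+z^2}{\sqrt{2\pi}}\Bigr)^2
=\frac14\Bigl(1-\frac6\pi+\frac3\pi\Bigr)=\frac{\beta_0}2 .
\end{equation}
Define the row vector $Y=Y(x)$ by $Y_j=\norm{W^{(j)}}h(z_j)$. Since
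$a=W^{(j)}/\norm{W^{(j)}}$ is a unit vector,
\[
z_j=\sum_ra_rx_r,\qquad
1+z_j^2=\sum_{r,s}a_ra_s(\delta_{rs}+x_rx_s).
\]
Hence every $Y_j$ lies in the span $H$ of the functions $x_r$ and
$\delta_{rs}+x_rx_s$ ($r\le s$), whose number is $d+d(d+1)/2=D$. The linear
map $v\mapsto Yv^T$ from ${\rm span}\{e_1,\dots,e_{D+1}\}$ to $H$ must
therefore send some unit vector $v$ to the zero function. For this $v$, the
Cauchy--Schwarz inequality, \eqref{eq_int}, and \eqref{eq_trace} give
\[
\mu_{D+1}\le vJv^T=\E\bigl((X-Y)v^T\bigr)^2\le\E\norm{X-Y}^2
=\frac{\beta_0}2\sum_{j=1}^m\norm{W^{(j)}}^2=\beta_0\,\tr(J),
\]
as claimed.

\subsection{Risk Bounds for the Networks}
Our bound is as follows.

\begin{theorem}\label{thm_main}
For the simple ReLU network, there is a fixed-length code with at most $4^D$
codewords, depending only on $W$, such that for every $v^*\in V$,
\begin{equation}\label{eq_main}
\E[d_\lambda(p^*,\ddot p)]\le
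\frac{\alpha D\log4}{n}+\frac{2\beta_0\,\tr(J)}{\sigma^2}.
\end{equation}
\end{theorem}

To state the theorem of \cite{TT24}, we recall its approximate eigenvalues
\[
\tilde\mu_1=\frac{2d+1}{4\pi},\qquad
\tilde\mu_i=\frac14\quad(2\le i\le d+1),\qquad
\tilde\mu_i=\frac1{2\pi(d+2)}\quad(d+2\le i\le D).
\]
Its hypothesis concerns certain vectors
$u^{(1)},\dots,u^{(D)}\in\mathbb R^{1\times m}$ built from $W$, the first of
which is
\[
u^{(1)}=\frac1{\sqrt d}\bigl(\norm{W^{(1)}},\dots,\norm{W^{(m)}}\bigr).
\]
Our proof is valid for any choice of the other $D-1$ vectors, so we omit
their formulas.

\begin{assumption}\label{asm}
The Gram matrix $G$ of $u^{(1)},\dots,u^{(D)}$ differs from the identity
matrix by at most $\epsilon_1$ in spectral norm, where $0<\epsilon_1<1$.
\end{assumption}

\begin{theorem}[Takeishi and Takeuchi 2024]\label{thm_TT}
Suppose that Assumption~\ref{asm} holds, and put
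\[
\beta=1-\frac{\sum_{i\le D}\tilde\mu_i}{\tr(J)},\qquad
\epsilon_1'=\frac{\epsilon_1}{1-\epsilon_1},\qquad
c_i=(1+\epsilon_1)\sqrt{\frac{\tilde\mu_i}{\alpha\sigma^2}}.
\]
Then the simple ReLU network has an MDL estimator such that for every
$v^*\in V$,
\begin{equation}\label{eq_TT}
\E[d_\lambda(p^*,\ddot p)]\le\frac{\alpha D(\log n+1)}{2n}
+\frac\alpha n\sum_{i\le D}\Bigl(\log c_i+\frac1{c_i\sqrt n}\Bigr)
+\frac{2(1+\epsilon_1)(\beta+\epsilon_1')\tr(J)}{\sigma^2}.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm_main}}
Apply Theorem~\ref{thm_lin} with $k=\min\{D,m\}$ and $q_1=\dots=q_k=4$. The
first term of \eqref{eq_lin} is at most $(\alpha D\log4)/n$. For the second,
Lemma~\ref{lem_eig} and $1/16<3\beta_0$ give
\[
\sum_{i\le k}\frac{\mu_i}{16}+\mu_{k+1}
\le\Bigl(\frac1{16}+\beta_0\Bigr)\tr(J)\le4\beta_0\,\tr(J),
\]
which proves \eqref{eq_main}.

\subsection{Proof of Theorem \ref{thm_TT}}
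We check that the right-hand side of \eqref{eq_TT} exceeds that of
\eqref{eq_main}. Put $t_i=c_i\sqrt n$. Since $\log t+1/t\ge1$ for all $t>0$,
the first two terms of \eqref{eq_TT} add up to
\[
\frac\alpha n\sum_{i\le D}\Bigl(\frac12+\log t_i+\frac1{t_i}\Bigr)
\ge\frac{3\alpha D}{2n}>\frac{\alpha D\log4}{n}.
\]
For the last term, $D-d-1=(d-1)(d+2)/2$ gives
\[
\sum_{i\le D}\tilde\mu_i=\frac{2d+1}{4\pi}+\frac d4+\frac{d-1}{4\pi}
=(1-\beta_0)\frac d2,
\]
while \eqref{eq_trace} and Assumption~\ref{asm} give
$\tr(J)=G_{11}d/2\ge(1-\epsilon_1)d/2$. Hence
\[
\beta+\epsilon_1'
=\frac1{1-\epsilon_1}-\frac{\sum_{i\le D}\tilde\mu_i}{\tr(J)}
\ge\frac{1-(1-\beta_0)}{1-\epsilon_1}\ge\beta_0 .
\]
So the last term of \eqref{eq_TT} is at least $2\beta_0\tr(J)/\sigma^2$, and
the estimator of Theorem~\ref{thm_main} satisfies \eqref{eq_TT}.

\subsection{Remarks on the Proof}
In \cite{TT24}, the bound is applied to a matrix $W$ with independent
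$N(0,1/m)$ entries, and a separate moment analysis shows that
Assumption~\ref{asm} is likely to hold when $m$ is large compared with $d$.
Theorem~\ref{thm_main} makes that step unnecessary too. By \eqref{eq_trace},
$2m\,\tr(J)$ is then chi-squared with $md$ degrees of freedom. For any
$\delta>0$, Chebyshev's inequality gives $\tr(J)\le(1+\delta)d/2$ with
probability at least $1-2/(\delta^2md)$. On this event,
\[
\E[d_\lambda(p^*,\ddot p)]\le
\frac{\alpha d(d+3)\log2}{n}+\frac{0.023\,(1+\delta)d}{\sigma^2},
\]
in which $m$ does not appear.

The inequalities $\log4<3/2$ and $\beta_0>1/48$ serve only to match the
constants of \eqref{eq_TT}. A finer grid is equally easy to analyze. With
$q_i=\lceil\sqrt n\,\rceil$, Theorem~\ref{thm_lin} and Lemma~\ref{lem_eig}
bound the risk by
\[
\frac{\alpha D\log\lceil\sqrt n\,\rceil}{n}
+\frac{(\beta_0+1/n)\tr(J)}{2\sigma^2}.
\]
This has the leading term of \eqref{eq_TT}, and its limit as $n\to\infty$ is
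at most a quarter of that of \eqref{eq_TT}.

For $d\ge8$, even the proof of Lemma~\ref{lem_eig} can be skipped. In that
range $D\ge44$, so $\mu_{D+1}\le\tr(J)/45\le\beta_0\tr(J)$ holds for every
positive semidefinite $J$. Thus Theorem~\ref{thm_main} uses the ReLU and the
Gaussian input only when $d\le7$.

Theorem~\ref{thm_TT} asserts the existence of an estimator, and ours differs
from the one constructed in \cite{TT24}. Our code is defined through the
exact eigenvectors of $J$, whereas theirs uses explicit vectors and avoids
diagonalizing an $m\times m$ matrix. We claim no computational advantage.

\subsection{Extension to Model Misspecification}
\label{sec_mis}
The same code also yields \cite[Theorem~5]{TT24}. Suppose that
$p^*(y|x)=N(y|f^*(x),\sigma^2)$ for a square-integrable function $f^*$, and
let $\tilde v$ minimize $D_{KL}(p^*\|p_v)$ over $V$.

\begin{theorem}\label{thm_mis}
If $\norm{\tilde v}<1$, then Theorems~\ref{thm_main} and \ref{thm_TT} hold
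for this $p^*$ with $D_{KL}(p^*\|p_{\tilde v})$ added to the right-hand
sides.
\end{theorem}

{\it Proof:} The function $D_{KL}(p^*\|p_v)=\E(f^*(x)-Xv^T)^2/(2\sigma^2)$ is
quadratic in $v$ with Hessian $J/\sigma^2$, and its gradient vanishes at the
interior minimizer $\tilde v$. Therefore
\[
D_{KL}(p^*\|p_v)=D_{KL}(p^*\|p_{\tilde v})
+\frac{\norm{v-\tilde v}_J^2}{2\sigma^2}.
\]
Theorem~\ref{thm_BC} does not require $p^*$ to belong to the model. Hence the
proofs above apply with this identity in place of \eqref{eq_KL} and
$\tilde v$ in place of $v^*$.

\appendices
\section{Proof of Theorem \ref{thm_BC}}
Put $\rho=1-\lambda\ge1/\alpha$, and for $v\in\ddot V$ define
\[
Z_v=e^{n\rho\,d_\lambda(p^*,p_v)}
\Bigl(\frac{p_v(y^n|x^n)}{p^*(y^n|x^n)}\Bigr)^{\rho}.
\]
The independence of the $n$ pairs and the definition of $d_\lambda$ give
$\E Z_v=1$. Since $\ddot v$ maximizes the likelihood over $\ddot V$,
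\[
n\rho\,d_\lambda(p^*,\ddot p)
=\log Z_{\ddot v}+\rho\log\frac{p^*(y^n|x^n)}{p_{\ddot v}(y^n|x^n)}
\le\log\sum_{v\in\ddot V}Z_v
+\rho\log\frac{p^*(y^n|x^n)}{p_{\bar v}(y^n|x^n)} .
\]
By Jensen's inequality, the expectation of the right-hand side is at most
$\log|\ddot V|+n\rho\,D_{KL}(p^*\|p_{\bar v})$. Dividing by $n\rho$ and using
$1/\rho\le\alpha$ finishes the proof.

\end{document}
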